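# Limit Cheeger's Constants of Stationary Markov Processes: Interchanging the Limit and the Infimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuen's limit Cheeger's bounds use the behaviour of $k_t/\sqrt t$ and $h_t/\sqrt t$ as $t\to0$, where $k_t$ and $h_t$ are the Cheeger's constants of the time-$t$ transition kernel. They can be computed one set at a time if the limit in $t$ commutes with the infimum over sets. We prove that it does for every Markov semigroup on a standard Borel space which has a non-degenerate invariant probability measure $m$ and is strongly continuous on $L^2(m)$. Reversibility, continuous paths and curvature bounds are not required. Under the same assumptions, the limits exist and give explicit lower bounds for $k_t$ and $h_t$ at every time. Two one-dimensional diffusions attain these bounds for all $t$. A third shows that the interchange can fail if $\sqrt t$ is replaced by any higher power of $t$.

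## 1 Introduction

The probability flow out of a set is a basic tool for bounding the convergence rate of a Markov chain. See Lawler and Sokal [16] and Lovász and Simonovits [18]. Yuen [23] carried this method to continuous time through the small-time limits $k_0$ and $h_0$ of the rescaled Cheeger's constants. To evaluate them, one wants to let $t\to0$ for each set before minimizing over sets. He called the validity of this step the *$k$-condition* or the *$h$-condition*. He verified the $h$-condition for Brownian motion on a circle by finding a set which is optimal at all times, and left the general case open.

In this paper we prove both conditions for every strongly continuous Markov semigroup with an invariant probability measure, in the setting of Section 1.1. We also prove that, for all $t>0$,
$$k_t\ge 2\Phi\big(k_0\sqrt{\pi t/2}\big)-1,\qquad h_t\ge \tfrac12-\mathbb E\big(Z-h_0\sqrt{\pi t/2}\big)_+^2, \tag{1}$$
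where $Z$ is standard normal with distribution function $\Phi$. Neither inequality can be improved at any time.

The closest earlier results identify the small-time flow out of a set with its perimeter. For Euclidean space, see Ledoux [17] and Miranda et al. [21]. Laux and Lelmi [15] proved pointwise convergence, $\Gamma$-convergence and compactness on closed manifolds with smooth weights. Brena, Pasqualetto and Pinamonti [8] proved the pointwise limit on $\mathrm{RCD}(K,N)$ spaces. Alonso-Ruiz et al. [2] obtained comparability up to constants under doubling, Poincaré and weak Bakry–Émery assumptions. All these works concern reversible diffusions with good heat kernel estimates. Note also that $\Gamma$-convergence allows the competing set to move with $t$, whereas Yuen's conditions require a fixed set.

Our proof has two halves. The first shows that, for a dense class of functions, the rescaled flow out of almost every level set has a limit. For related results on level crossings of diffusions and on small-time normal limits, see Azaïs [4] and Gerhold et al. [11]. The second half compares the process with a one-dimensional model. This idea comes from parabolic symmetrization (Bandle [5], Bérard, Besson and Gallot [6]) and from its discrete relatives (Lovász and Simonovits [18], Morris and Peres [22]). Kwok and Lau [14] used the latter approach to obtain square-root growth of the conductance of graph powers, up to a constant factor. Here no constant may be lost, and the comparison must work without any geometry on the state space.

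The rest of this section fixes notation. Section 2 computes the flow out of level sets, and Section 3 gives the lower bounds. They are combined in Section 4. Section 5 treats three one-dimensional diffusions, and Section 6 lists some remaining questions.

### 1.1 Basic Notations

Let $P^t(x,dy)$ be a Markov transition function on a standard Borel space $S$. Let $m$ be an invariant probability measure which is not a point mass. We assume throughout that
$$\lim_{t\to0}\|P^tf-f\|_{L^2(m)}=0\quad\text{for all } f\in L^2(m). \tag{2}$$
This holds, for example, for any process with right-continuous paths on a Polish space. We write $\varphi=\Phi'$ and reserve $\pi$ for the number.

The flow out of a set $A$ is
$$H_t(A)=\int_A P^t(x,A^c)\,m(dx).$$
It is continuous in $t$ by (2), and $H_t(A)=H_t(A^c)$ by invariance. Put
$$N_k(v)=v(1-v),\qquad N_h(v)=\min(v,1-v).$$
For $0<m(A)<1$, define
$$k_t(A)=\frac{H_t(A)}{N_k(m(A))},\qquad h_t(A)=\frac{H_t(A)}{N_h(m(A))}.$$
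The Cheeger's constants are $k_t=\inf_Ak_t(A)$ and $h_t=\inf_Ah_t(A)$. Infima over sets always range over $0<m(A)<1$. By symmetry, $h_t$ is also the infimum of $H_t(A)/m(A)$ over $0<m(A)\le\frac12$.

Let $\mathcal L$ be the generator on $L^2(m)$, and let $\mathcal D$ consist of those $f$ in its domain for which $f$ and $\mathcal Lf$ are bounded. Then $P^t\mathcal D\subset\mathcal D$. For bounded $g$, the averages
$$g_\delta=\frac1\delta\int_0^\delta P^rg\,dr \tag{3}$$
belong to $\mathcal D$ and tend to $g$ in $L^2(m)$ as $\delta\to0$. In particular, $\mathcal D$ contains non-constant functions.

### 1.2 The $k$-Condition and the $h$-Condition

Let $M_t>0$ satisfy
$$m\text{-}\operatorname{ess\,sup}_x P^t(x,\{x\}^c)\le M_t. \tag{4}$$
The $k$-condition of [23] is the equality
$$\limsup_{t\to0}\frac{k_t}{\sqrt{M_tt}}=\inf_A\limsup_{t\to0}\frac{k_t(A)}{\sqrt{M_tt}}, \tag{5}$$
and the $h$-condition is the same equality for $h$. The left side is always at most the right side. The reverse inequality is the one needed to bound a convergence rate.

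The choice $M_t=1$ is always allowed, and it is the one used in the examples of [23]. We adopt it and set
$$k_0=\limsup_{t\to0}\frac{k_t}{\sqrt t},\qquad h_0=\limsup_{t\to0}\frac{h_t}{\sqrt t}.$$
Other choices are treated in Corollary 4.2. Finally, we call a set $A$ *regular* if $H_t(A)/\sqrt t$ has a finite limit as $t\to0$.

## 2 The Flow out of a Level Set

### 2.1 Small-Time Increments

Let $(X_t)_{t\ge0}$ be the stationary process with transition function $P^t$, and let $(\mathcal F_t)$ be its completed natural filtration. For $g\in L^2(m)$,
$$\mathbb E\big(g(X_r)-g(X_t)\big)^2=2\langle g,g-P^{|r-t|}g\rangle,$$
so $r\mapsto g(X_r)$ is continuous in $L^2(\mathbb P)$.

It follows that the filtration is right-continuous. Indeed, let $W$ be a finite product of bounded functions of the $X_{t_i}$, with all $t_i>t$, and let $t_1$ be the smallest of these times. For $t\le r<t_1$, the Markov property gives $\mathbb E[W\mid\mathcal F_r]=(P^{t_1-r}g)(X_r)$ for a fixed bounded $g$. This is $L^2$-continuous in $r$. Factors depending on times up to $t$ can be taken out of the conditional expectation, so $\mathcal F_{t+}=\mathcal F_t$. In particular, $\mathcal F_{0+}$ is generated by $X_0$ and the null sets.

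We shall use two classical theorems.

* *Hopf's maximal inequality* [13]. If $P$ is a Markov operator preserving $m$ and $g\ge0$, then $m\{\sup_n\frac1n\sum_{j<n}P^jg>\lambda\}\le\|g\|_1/\lambda$.
* *The martingale central limit theorem* [9, Theorem 7.1.4]. Let $U^n$ be càdlàg martingales starting at $0$, and let $c\ge0$ be a constant. Suppose that, for each $r>0$, we have $[U^n]_r\to cr$ in probability and $\mathbb E\sup_{s\le r}|\Delta U^n_s|\to0$. Then $U^n_1$ converges in law to $\sqrt c\,Z$.

**Lemma 2.1.** *Let $f\in\mathcal D$ and $\zeta_t=(f(X_t)-f(X_0))/\sqrt t$. There are non-negative functions $\sigma_f\in L^2(m)$ and $G$, with $\int G^{3/4}dm<\infty$, such that the following hold for $m$-a.e. $x$.*

*(a) $\mathbb E[\zeta_t^2\mid X_0=x]\le G(x)$ for every dyadic rational $t\in(0,1]$.*

*(b) As $t\to0$ through dyadic rationals, the law of $\zeta_t$ given $X_0=x$ converges to that of $\sigma_f(x)Z$.*

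**Proof.** Consider the martingale
$$U_t=f(X_t)-f(X_0)-\int_0^t\mathcal Lf(X_r)\,dr, \tag{6}$$
where the integral is taken in $L^2(\mathbb P)$, and choose a càdlàg version. It is bounded on bounded time intervals and has stationary increments. Moreover,
$$|\zeta_t-U_t/\sqrt t|\le\sqrt t\,\|\mathcal Lf\|_\infty. \tag{7}$$

(a) Let $g_t(x)=\mathbb E[U_t^2\mid X_0=x]$. Orthogonality of increments and the Markov property give $g_{t+r}=g_t+P^tg_r$. So $\|g_t\|_1=t\|g_1\|_1$ for dyadic $t$, and
$$\frac{g_{n\delta}}{n\delta}=\frac1n\sum_{j<n}P^{j\delta}\Big(\frac{g_\delta}{\delta}\Big).$$
Apply Hopf's inequality with $\delta=2^{-i}$ and let $i\to\infty$. (For this use of additivity, compare Akcoglu and Krengel [1].) We find that $G_0=\sup_{t\text{ dyadic}}g_t/t$ satisfies $m\{G_0>\lambda\}\le\|g_1\|_1/\lambda$. Hence $G_0^{3/4}$ is integrable. By (7), we can take $G=2G_0+2\|\mathcal Lf\|_\infty^2$.

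(b) The quadratic variation $[U]_t$ and the sum $J_t=\sum_{r\le t}(\Delta U_r)^2$ are increasing processes with stationary increments. By Lebesgue's theorem, along each path and at almost every time, $[U]$ has a finite derivative and the pure jump function $J$ has derivative zero. The probability that the corresponding statements about right derivatives hold at time $r$ does not depend on $r$. By Fubini's theorem, this probability is one. Taking $r=0$, we get, almost surely,
$$[U]_t/t\to\sigma_f(X_0)^2,\qquad J_t/t\to0. \tag{8}$$
The first limit is a function of $X_0$ because it is $\mathcal F_{0+}$-measurable. Fatou's lemma gives $\int\sigma_f^2\,dm\le\|g_1\|_1$.

Now take a regular conditional law of $(U,[U])$ given $X_0=x$. For a.e. $x$, under this law $U$ is a martingale with quadratic variation $[U]$, (8) holds, and $G_0(x)<\infty$.

Let $t_n\to0$ be dyadic and put $U^n_r=U_{rt_n}/\sqrt{t_n}$. By (8), $[U^n]_r\to r\sigma_f(x)^2$ and $\sup_{s\le r}|\Delta U^n_s|\to0$ almost surely. For integer $r$, the second moment of this supremum is at most $g_{rt_n}(x)/t_n\le rG_0(x)$. So its expectation also tends to zero. The martingale central limit theorem and (7) give (b). Q.E.D.

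### 2.2 Almost Every Level Set is Regular

Lemma 2.1 holds for almost every starting point. The flow out of $\{f>a\}$, however, comes from a layer whose measure shrinks with $t$. The next lemma bridges this difference. By the *density* of a finite measure on $\mathbb R$ we mean the Lebesgue density of its absolutely continuous part.

**Lemma 2.2.** *Let $Y$ and $R\ge0$ be real random variables with $\mathbb P(R>r)\le Cr^{-3/2}$ for all $r>0$. Let $D$ be the density of the measure $B\mapsto\mathbb E[R;Y\in B]$. Then, for a.e. $a\in\mathbb R$,*
$$\lim_{\epsilon\to0}\frac1\epsilon\mathbb P(a<Y\le a+\epsilon R)=\lim_{\epsilon\to0}\frac1\epsilon\mathbb P(a<Y<a+\epsilon R)=D(a).$$

**Proof.** See the Appendix.

For $f\in\mathcal D$, let $p_f$ be the density of the measure $B\mapsto\int_{\{f\in B\}}\sigma_f\,dm$.

**Theorem 2.3.** *Let $f\in\mathcal D$. For a.e. $a\in\mathbb R$, the set $\{f>a\}$ is regular and*
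$$\lim_{t\to0}\frac{H_t(\{f>a\})}{\sqrt t}=\frac{p_f(a)}{\sqrt{2\pi}}. \tag{9}$$

**Proof.** Since $H_t(A)$ is continuous in $t$, it is enough to use dyadic $t$. For $r>0$, put
$$q_t(x,r)=P^t\big(x,\{y:f(x)-f(y)\ge r\sqrt t\}\big).$$
Then
$$H_t(\{f>a\})=\int_{\{f>a\}}q_t\Big(x,\frac{f(x)-a}{\sqrt t}\Big)\,m(dx). \tag{10}$$
Let $q_n^+$ and $q_n^-$ be the supremum and infimum of $q_t$ over dyadic $t\le1/n$. Both are non-increasing in $r$. By Lemma 2.1, for a.e. $x$ and every $r>0$,
$$q_n^\pm(x,r)\le\min\big(1,G(x)/r^2\big),\qquad \lim_{n\to\infty}q_n^\pm(x,r)=\mathbb P(\sigma_f(x)Z\ge r). \tag{11}$$

On $S\times(0,1)$, with the product of $m$ and Lebesgue measure, define
$$Y(x,\omega)=f(x),\qquad R_n^\pm(x,\omega)=\sup\{r>0:q_n^\pm(x,r)>\omega\},$$
where $\sup\emptyset=0$. Then
$$\mathbb P(R_n^\pm>r\mid x)\le q_n^\pm(x,r)\le\mathbb P(R_n^\pm\ge r\mid x).$$
By (11), $\mathbb P(R_n^\pm>r)\le r^{-3/2}\int G^{3/4}dm$. By (10), for dyadic $t\le1/n$,
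$$\mathbb P\big(a<Y<a+\sqrt t\,R_n^-\big)\le H_t(\{f>a\})\le\mathbb P\big(a<Y\le a+\sqrt t\,R_n^+\big).$$

Lemma 2.2 now shows that, for a.e. $a$, the lower and upper limits of $H_t(\{f>a\})/\sqrt t$ lie between $D_n^-(a)$ and $D_n^+(a)$. Here $D_n^\pm$ is the density of the image under $f$ of the measure
$$\Big(\int_0^\infty q_n^\pm(x,r)\,dr\Big)\,m(dx).$$
The bound in (11) has integral $2\int\sqrt G\,dm<\infty$ with respect to $dr\,dm$. By dominated convergence, the inner integrals tend in $L^1(m)$ to $\sigma_f\,\mathbb EZ_+=\sigma_f/\sqrt{2\pi}$. Hence both $D_n^+$ and $D_n^-$ tend to $p_f/\sqrt{2\pi}$ in $L^1(\mathbb R)$. This proves (9). Q.E.D.

**Remark.** Theorems 3.4 and 3.12 of [23] compute this limit for finite unions of intervals, using explicit transition densities. Theorem 2.3 provides such a supply of sets for a general process. By (3), every measurable set is a limit in measure of regular sets.

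## 3 Lower Bounds at Every Time

Let $N$ be $N_k$ or $N_h$. Define $\kappa$, written $\kappa_k$ or $\kappa_h$ respectively, as the largest constant such that
$$\int w(f)\,\sigma_f\,dm\ \ge\ \kappa\int_{\mathbb R}w(a)\,N\big(m\{f>a\}\big)\,da \tag{12}$$
for all $f\in\mathcal D$ and all continuous $w\ge0$. Taking $w=1$ and a non-constant $f$ shows that $\kappa<\infty$. For reversible diffusions, $\kappa$ is the usual isoperimetric constant (Proposition 4.3). We put $I=\kappa N$.

### 3.1 A Comparison Principle

The following inequality takes the place of integration by parts. It uses only the invariance of $m$.

**Lemma 3.1.** *If $f\in\mathcal D$ and $\theta\in C^1(\mathbb R)$ is non-decreasing, then*
$$-\int\theta(f)\,\mathcal Lf\,dm\ \ge\ \frac12\int\theta'(f)\,\sigma_f^2\,dm.$$

**Proof.** Let $\Psi'=\theta$. By stationarity, $\mathbb E\Psi(f(X_t))=\mathbb E\Psi(f(X_0))$. So Taylor's formula gives
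$$-\int\theta(f)\frac{P^tf-f}{t}\,dm=\mathbb E\Big[\zeta_t^2\int_0^1(1-r)\,\theta'\big(f(X_0)+r\sqrt t\,\zeta_t\big)\,dr\Big].$$
The quantity inside the expectation is non-negative. Multiply it by $\beta(\zeta_t)$, where $0\le\beta\le1$ is continuous with compact support, and let $t\to0$ through dyadic rationals. By Lemma 2.1(b) and bounded convergence,
$$-\int\theta(f)\,\mathcal Lf\,dm\ge\frac12\int\theta'(f(x))\,\mathbb E\big[\sigma_f(x)^2Z^2\beta(\sigma_f(x)Z)\big]\,m(dx).$$
Now let $\beta$ increase to $1$. Q.E.D.

**Definition 3.1.** *A continuous function $C(\tau,v)$ on $[0,\infty)\times[0,1]$ is a* test function *if the following hold: (i) $C$ is convex in $v$, and $C(\tau,0)$ and $C(\tau,1)$ do not depend on $\tau$; (ii) the derivatives $C_\tau,C_v,C_{vv}$ are continuous on $(0,\infty)\times[0,1]$ and satisfy*
$$C_\tau\le\tfrac12I(v)^2C_{vv}. \tag{13}$$

**Proposition 3.2.** *If $C$ is a test function with $C(0,v)=(v-m(A))_+$, then $H_t(A)\ge C(t,m(A))$ for all $t>0$.*

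**Proof.** Fix $t$, and let $u_0\in\mathcal D$ take values in $[0,1]$. Put $u_s=P^su_0$ and $\mu_s(a)=m\{u_s>a\}$. We claim that
$$E(s)=\int_0^1C\big(t-s,\mu_s(a)\big)\,da$$
is non-decreasing on $[0,t]$.

Let $\chi$ be an even smooth probability density supported in $(-\eta,\eta)$, where $\eta<1$. Put $\bar\mu_s=\mu_s*\chi$ and
$$E_\eta(s)=\int_{-1}^2C\big(t-s,\bar\mu_s(a)\big)\,da.$$
By (i), $E_\eta(s)$ tends to $E(s)$ plus a constant as $\eta\to0$. Since $s\mapsto u_s$ is $C^1$ in $L^2(m)$, we have
$$\partial_s\bar\mu_s(a)=\int\chi(u_s-a)\,\mathcal Lu_s\,dm,\qquad \rho(a):=-\partial_a\bar\mu_s(a)=\int\chi(u_s-a)\,dm.$$

Fix $s<t$, and evaluate all derivatives of $C$ at $(t-s,\bar\mu_s(a))$. Define
$$\theta(y)=-\int_{\mathbb R}C_v\,\chi(y-a)\,da,\qquad\text{so that}\qquad \theta'(y)=\int_{\mathbb R}C_{vv}\,\rho(a)\,\chi(y-a)\,da\ge0.$$
Then
$$E_\eta'(s)=-\int_{-1}^2C_\tau\,da-\int\theta(u_s)\,\mathcal Lu_s\,dm.$$
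We apply Lemma 3.1, the Cauchy–Schwarz inequality, and (12) with $w=\chi(\cdot-a)$, in that order:
$$\begin{aligned}
-\int\theta(u_s)\,\mathcal Lu_s\,dm
&\ge\frac12\int_{-1}^2C_{vv}\,\rho(a)\Big(\int\chi(u_s-a)\,\sigma_{u_s}^2\,dm\Big)da\\
&\ge\frac12\int_{-1}^2C_{vv}\Big(\int\chi(u_s-a)\,\sigma_{u_s}\,dm\Big)^2da\\
&\ge\frac12\int_{-1}^2C_{vv}\,\big(I(\mu_s)*\chi\big)^2\,da.
\end{aligned}$$
Together with (13), this gives
$$E_\eta'(s)\ge\frac12\int_{-1}^2C_{vv}\Big[\big(I(\mu_s)*\chi\big)^2-I(\mu_s*\chi)^2\Big]da. \tag{14}$$
When $s$ stays away from $t$, the integrand is bounded uniformly in $s$, $a$ and $\eta$. As $\eta\to0$, it tends to zero at each continuity point of $\mu_s$. Integrating (14) in $s$ therefore shows that $E$ is non-decreasing on $[0,t)$. It is continuous at $t$ because $\int|\mu_s-\mu_t|\,da\le\|u_s-u_t\|_1$. This proves the claim.

Since $(m(B)-m(A))_+\le m(B\setminus A)$ for any set $B$, we obtain
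$$\int_0^1C(t,\mu_0(a))\,da\le\int_0^1\big(\mu_t(a)-m(A)\big)_+da\le\int_{A^c}P^tu_0\,dm.$$
Take $u_0=(1_A)_\delta$ as in (3) and let $\delta\to0$. The left side tends to $C(t,m(A))$, and the right side tends to $H_t(A^c)=H_t(A)$. Q.E.D.

### 3.2 Two Explicit Test Functions

For $z\ge0$, define
$$F_k(z)=2\Phi(z)-1,\qquad F_h(z)=\tfrac12-\mathbb E(Z-z)_+^2=\Phi(z)-\tfrac12+z\varphi(z)-z^2\Phi(-z).$$
Both functions are increasing, vanish at $0$, and have derivative $\sqrt{2/\pi}$ there.

**Theorem 3.3.** *For every $t>0$,*
$$k_t\ge F_k\big(\kappa_k\sqrt t/2\big),\qquad h_t\ge F_h\big(\kappa_h\sqrt t/2\big). \tag{15}$$

**Proof.** We may assume $\kappa>0$. Fix $A$, and write $v_0=m(A)$ and $b=\kappa\sqrt\tau$.

*Case 1. $N=N_k$.* Put $x=v(1-v_0)$ and $y=v_0(1-v)$. We use the exchange option formula of Margrabe [19]:
$$C(\tau,v)=\mathbb E\big(xe^{bZ-b^2/2}-y\big)_+=x\Phi(d_+)-y\Phi(d_-),\qquad d_\pm=\frac{\log(x/y)}{b}\pm\frac b2. \tag{16}$$
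This function is continuous, with $C(0,v)=(v-v_0)_+$, $C(\tau,0)=0$ and $C(\tau,1)=1-v_0$. Write $g$ for the common value of $x\varphi(d_+)$ and $y\varphi(d_-)$. Differentiation gives
$$C_v=(1-v_0)\Phi(d_+)+v_0\Phi(d_-),\qquad C_{vv}=\frac{g}{b\,v^2(1-v)^2},\qquad C_\tau=\frac{\kappa^2g}{2b}.$$
At the endpoints, $g$ vanishes faster than every power of $v(1-v)$, locally uniformly in $\tau>0$. So $C$ is a test function, with equality in (13). Finally,
$$C(t,v_0)=v_0(1-v_0)\,F_k(\kappa\sqrt t/2),$$
and Proposition 3.2 gives the first inequality.

*Case 2. $N=N_h$.* We may assume $v_0\le\frac12$. For $r\ge0$, let
$$\Pi(\tau,r)=\Phi\Big(\frac b2-\frac rb\Big)+e^r\,\Phi\Big(-\frac b2-\frac rb\Big).$$
This is the probability that a Brownian motion from $0$, with variance rate $\kappa^2$ and drift $\kappa^2/2$, reaches $r$ by time $\tau$. It satisfies
$$\Pi(\tau,0)=1,\qquad \Pi_r\le0,\qquad \Pi_\tau=\tfrac{\kappa^2}{2}(\Pi_{rr}-\Pi_r).$$
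Moreover, $\Pi$ and its derivatives have Gaussian decay in $r$, locally uniformly in $\tau>0$, and $\Pi\to0$ as $\tau\to0$ for each $r>0$.

Put $y=(v_0-|v-v_0|)_+$ and $r=\log(v_0/y)\in[0,\infty]$, and define
$$C(\tau,v)=(v-v_0)_++\frac{v_0}2\int_r^\infty e^{-r'}\,\Pi(\tau,r')\,dr'. \tag{17}$$
Then $C_v$ equals $\Pi/2$ on $[0,v_0]$, equals $1-\Pi/2$ on $[v_0,2v_0]$, and equals $1$ on $[2v_0,1]$. These pieces agree at the junctions. Also
$$C_{vv}=-\frac{\Pi_r}{2y}\ge0,\qquad C_\tau=-\frac{\kappa^2y}{4}\,\Pi_r=\frac{\kappa^2y^2}{2}\,C_{vv},$$
where both expressions are zero when $y=0$. They are continuous in $(\tau,v)$ for $\tau>0$. Since $y\le N_h(v)$, the function $C$ is a test function, with $C(0,v)=(v-v_0)_+$. If $v_0=\frac12$, then (13) is an equality.

With $z=b/2$, integration by parts gives
$$\int_0^\infty e^{-r}\Phi\Big(z-\frac rb\Big)dr=2\Phi(z)-1,\qquad \int_0^\infty\Phi\Big(-z-\frac rb\Big)dr=2z\varphi(z)-2z^2\Phi(-z).$$
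Hence $C(t,v_0)=v_0F_h(\kappa\sqrt t/2)$, and Proposition 3.2 gives the second inequality. Q.E.D.

## 4 The $k$-Condition and the $h$-Condition Hold

**Theorem 4.1.** *Under the assumptions of Section 1.1, the limit of $k_t/\sqrt t$ exists, is finite, and satisfies*
$$k_0=\lim_{t\to0}\frac{k_t}{\sqrt t}=\inf_A\limsup_{t\to0}\frac{k_t(A)}{\sqrt t}=\inf_{A\text{ regular}}\ \lim_{t\to0}\frac{k_t(A)}{\sqrt t}=\frac{\kappa_k}{\sqrt{2\pi}}. \tag{18}$$
*The same is true with $h$ in place of $k$. Moreover, the bounds (1) hold for every $t>0$.*

**Proof.** Let $\ell$ be the infimum over regular sets in (18). Theorem 2.3, applied to a non-constant $f\in\mathcal D$, shows that $\ell<\infty$. It also shows that, for every $f\in\mathcal D$ and a.e. $a$,
$$p_f(a)\ge\sqrt{2\pi}\,\ell\,N_k\big(m\{f>a\}\big).$$
Since $\int w(f)\sigma_f\,dm\ge\int w\,p_f\,da$ for $w\ge0$, the definition (12) gives $\kappa_k\ge\sqrt{2\pi}\,\ell$. Letting $t\to0$ in Theorem 3.3, we obtain
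$$\ell\le\frac{\kappa_k}{\sqrt{2\pi}}\le\liminf_{t\to0}\frac{k_t}{\sqrt t}\le\limsup_{t\to0}\frac{k_t}{\sqrt t}\le\inf_A\limsup_{t\to0}\frac{k_t(A)}{\sqrt t}\le\ell.$$
So all these quantities are equal. The argument for $h$ is identical. Substituting (18) and its analogue for $h$ in (15) gives (1). Q.E.D.

In the reversible setting of [23], the choice of $M_t$ does not affect the conclusion.

**Corollary 4.2.** *Suppose in addition that $P^t$ is reversible. Then the $k$-condition and the $h$-condition hold for every choice of $M_t>0$ satisfying (4).*

**Proof.** We treat $k$, the other case being the same. Let $M_*=\liminf_{t\to0}M_t$. If $M_*>0$, then by (18) both sides of (5) equal $k_0/\sqrt{M_*}$, where $1/\infty=0$.

Suppose that $M_*=0$. By reversibility and (4),
$$\langle f,f-P^tf\rangle=\frac12\iint(f(x)-f(y))^2\,P^t(x,dy)\,m(dx)\le2M_t\|f\|_2^2.$$
Choosing $t$ with $M_t<\frac12$, we see from the spectral theorem that $\mathcal L$ is bounded. Its norm $\Lambda$ satisfies $1-e^{-\Lambda t}\le2M_t$ for all $t$. If $\Lambda=0$, all flows vanish. Otherwise $\gamma=\limsup_{t\to0}\sqrt{t/M_t}$ is finite.

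Put $e(A)=-\langle1_A,\mathcal L1_A\rangle$. The spectral theorem gives
$$\frac{1-e^{-\Lambda t}}{\Lambda}\,e(A)\le H_t(A)\le t\,e(A)$$
for all $A$. Hence both sides of (5) equal $\gamma\inf_Ae(A)/N_k(m(A))$. Q.E.D.

We next identify the constants for reversible diffusions. The coefficients need not be smooth.

**Proposition 4.3.** *Suppose that $P^t$ is associated with a regular, strongly local, symmetric Dirichlet form $\frac12\int|\nabla g|^2dm$ which has a carré du champ $|\nabla g|^2$. Then $\kappa_k$ and $\kappa_h$ are the best constants in*
$$\int|\nabla g|\,dm\ge\frac{\kappa_k}2\iint|g(x)-g(y)|\,m(dx)\,m(dy),\qquad \int|\nabla g|\,dm\ge\kappa_h\inf_{a\in\mathbb R}\int|g-a|\,dm, \tag{19}$$
*where $g$ ranges over the domain of the form.*

**Proof.** The martingale (6) has quadratic variation $\int_0^t|\nabla f|^2(X_r)\,dr$; see [10, Chapter 5]. Differentiating at almost every time and using stationarity, as for (8), we get $\sigma_f=|\nabla f|$.

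The right sides of (19) are both of the form $\kappa\int N(m\{g>a\})\,da$. So (12) with $w=1$ gives (19) on $\mathcal D$. The class $\mathcal D$ is dense in the form domain, by truncation and (3). Conversely, applying (19) to $g=\psi(f)$ with $\psi'=w$ gives (12). Q.E.D.

**Remarks.** 1. For a reversible process and $M_t=1$, Theorem 2.2 of [23] bounds the exponential convergence rate from below by $k_0^2/8$ and by $h_0^2/2$. These numbers are exactly $\kappa_k^2/(16\pi)$ and $\kappa_h^2/(4\pi)$.

2. Consider standard reflecting Brownian motion in $[0,d]^n$. By Hadwiger [12], a subset of the unit cube with volume $v$ has relative perimeter at least $4v(1-v)$, with equality for a half cube. So $\kappa_h=2/d$ and $h_0=\sqrt{2/\pi}/d$ in every dimension. For $n=1$, this agrees with Corollary 3.13 of [23].

## 5 One-Dimensional Diffusions

In this section, $m$ has a positive density $\rho$ on $\mathbb R$ and distribution function $V$. The process solves
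$$dX_t=dW_t+\tfrac12(\log\rho)'(X_t)\,dt,$$
where $W$ is a standard Brownian motion. In each example the drift is bounded.

### 5.1 Equality at Every Time

The logistic and two-sided exponential laws are the natural models for the two inequalities (19); see Bobkov and Houdré [7]. They are also extremal for (1).

**Theorem 5.1.** *Let $\lambda>0$.*

*(a) If $V(x)=1/(1+e^{-\lambda x})$, then $k_0=\lambda/\sqrt{2\pi}$, and the first inequality in (1) is an equality for all $t>0$.*

*(b) If $\rho(x)=\frac\lambda2e^{-\lambda|x|}$, then $h_0=\lambda/\sqrt{2\pi}$, and the second inequality in (1) is an equality for all $t>0$.*

**Proof.** Take $N=N_k$ in (a) and $N=N_h$ in (b). In both cases $\rho=\lambda N(V)$. For a locally absolutely continuous $g$, the fundamental theorem of calculus gives
$$\frac12\iint|g(x)-g(y)|\,dm\,dm\le\int N_k(V)\,|g'|\,dx,\qquad \int|g-g(0)|\,dm\le\int N_h(V)\,|g'|\,dx.$$
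So the relevant constant $\kappa$ is at least $\lambda$, by Proposition 4.3.

Let $C$ be the function (16) or (17), with $v_0=\frac12$ and with $\lambda$ in place of $\kappa$. It satisfies $C_\tau=\frac12\lambda^2N^2C_{vv}$. Therefore $u(\tau,x)=C_v(\tau,V(x))$ satisfies
$$u_\tau=\frac1{2\rho}(\rho u_x)_x\qquad(x\ne0).$$
The function $u$ is bounded, is $C^1$ in $x$, and is smooth on each closed half-line for $\tau>0$. As $\tau\to0$, it tends to $1_{\{x>0\}}$ for $x\neq0$. By Itô's formula, $u(\tau,\cdot)=P^\tau1_{(0,\infty)}$. Hence
$$H_t\big((0,\infty)\big)=\int_{-\infty}^0u(t,x)\,m(dx)=C\big(t,\tfrac12\big).$$
This gives $k_t\le F_k(\lambda\sqrt t/2)$ in (a) and $h_t\le F_h(\lambda\sqrt t/2)$ in (b). Theorem 3.3 supplies the reverse inequalities. Dividing by $\sqrt t$ and letting $t\to0$ gives the values of $k_0$ and $h_0$. Q.E.D.

### 5.2 The Exponent $1/2$ Cannot be Increased

Suppose that $\sqrt t$ is replaced by $t^\alpha$. If $\alpha<\frac12$, Theorem 4.1 shows that both orders of limit and infimum give zero. For $\alpha>\frac12$ they can be as far apart as possible.

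**Theorem 5.2.** *Let $\rho(x)=1/(\pi(1+x^2))$. Then $k_t=h_t=0$ for every $t>0$, but*
$$\liminf_{t\to0}\frac{H_t(A)}{\sqrt t}>0\qquad\text{whenever }0<m(A)<1.$$
*Consequently, for every $\alpha>\frac12$,*
$$\lim_{t\to0}\frac{k_t}{t^\alpha}=0,\qquad \inf_A\lim_{t\to0}\frac{k_t(A)}{t^\alpha}=\infty,$$
*and likewise for $h$.*

**Proof.** The drift is bounded by $\frac12$, and $\rho$ decreases on $(0,\infty)$. So, for $R>0$,
$$H_t\big((R,\infty)\big)\le\rho(R)\,\mathbb E(t/2-W_t)_+.$$
Since $\rho(R)/m((R,\infty))\to0$ as $R\to\infty$, we get $k_t=h_t=0$.

Now fix $A$, and choose a bounded interval in which both $A$ and $A^c$ have positive measure. For small $t$, divide it into equal intervals of length between $\sqrt t/2$ and $\sqrt t$. Let $a_i$ be the proportion of the $i$th interval occupied by $A$.

By Aronson's Gaussian lower bound [3], the transition density is at least $c_1t^{-1/2}$ when $|x-y|\le2\sqrt t$ and $t\le1$. Counting only moves between adjacent intervals, we get
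$$H_t(A)\ge c_2\sqrt t\sum_i\big[a_i(1-a_{i+1})+a_{i+1}(1-a_i)\big]\ge c_2\sqrt t\sum_i|a_i-a_{i+1}|.$$
Here $c_1,c_2>0$ do not depend on $t$. By the Lebesgue density theorem, $\max_ia_i\to1$ and $\min_ia_i\to0$. So the last sum is at least $\frac12$ for small $t$. Q.E.D.

**Remark.** In this example no set attains the infimum in (18). Thus the conditions cannot in general be proved by finding a set which is optimal at all small times.

## 6 Conclusion and Future Research

Under the assumptions of Section 1.1, the limit Cheeger's constants can always be computed one set at a time. It is enough to use level sets of functions in $\mathcal D$. The resulting numbers bound $k_t$ and $h_t$ from below at all times, and these bounds are optimal.

Two questions remain. First, (1) controls the convergence of $k_t/\sqrt t$ from one side only. An upper estimate with a rate would need quantitative information in Lemma 2.1. Second, both halves of our proof use the semigroup property. They do not cover the Metropolis chains with shrinking step size which are compared with diffusions in [23]. It would be useful to know for which target densities the interchange holds for those chains.

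## Appendix

**Proof of Lemma 2.2.** We begin with the first limit. If $R$ takes finitely many values, apply Lebesgue's differentiation theorem to the law of $Y$ restricted to each event $\{R=c\}$.

If $R$ is bounded, round it down and up to multiples of $2^{-n}$. The two resulting densities enclose $D$, as well as the lower and upper limits in question, almost everywhere. Their difference has integral at most $2^{-n}$. This proves the bounded case.

In general, split the probability space into $\{R\le1\}$ and the events $B_j=\{2^j<R\le2^{j+1}\}$, $j\ge0$. Put
$$\nu_j=\mathbb P(Y\in\cdot\,;B_j),\qquad \nu_j^*(a)=\sup_{r>0}\frac{\nu_j((a,a+r])}{r}.$$
The contribution of $B_j$ to $\epsilon^{-1}\mathbb P(a<Y\le a+\epsilon R)$ is at most $2^{j+1}\nu_j^*(a)$ for every $\epsilon$. By the Hardy–Littlewood maximal inequality, each $\nu_j^*$ is finite almost everywhere, and
$$\mathrm{Leb}\{\nu_j^*>2^{-5j/4}\}\le C'\,2^{5j/4}\,\mathbb P(B_j)\le C''\,2^{-j/4}.$$
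The Borel–Cantelli lemma gives $\sum_j2^j\nu_j^*(a)<\infty$ for a.e. $a$. For such $a$, we may pass to the limit term by term. The bounded case applies to each term, and the densities of the terms add up to $D$ almost everywhere.

Finally, for $0<\eta<1$,
$$\{a<Y\le a+(1-\eta)\epsilon R\}\subset\{a<Y<a+\epsilon R\}\subset\{a<Y\le a+\epsilon R\}.$$
So the second limit follows from the first. Q.E.D.
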